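# On Sigmoid Networks, SGD Learns the Conjugate Kernel Class Only up to Logarithmic Effective Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely (2017) proved that stochastic gradient descent (SGD), started from a zero prediction layer, learns the conjugate kernel class of a log-depth network in polynomial time. We show that the restriction on the depth is necessary. Consider a fully connected network of depth $N$ with activation proportional to $\tanh(8z)$. There is a target of constant kernel norm on which SGD fails for $2^{\Omega(N)}$ steps, for every learning rate, every batch size, and every width between $O(\log N)$ and $2^{\Omega(N)}$. Training only the last layer learns this target in a constant number of steps.

We also identify the quantity that replaces depth in networks with skip connections. It is an exponential moment of the length of a random path through the architecture. For a broad family of sigmoid networks, SGD learns the conjugate kernel class in polynomial time if and only if this moment is polynomial.

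## 1 Introduction

Daniely, Frostig and Singer [7] attached a *conjugate kernel* to every network architecture. They showed that any function of small kernel norm can be learned by training the last layer of the randomly initialized network. Daniely [6] proved that this remains true when SGD trains all the layers together. His theorem holds for every input distribution, every batch size, and every bounded activation with two bounded derivatives. Its bounds on width and time are exponential in the depth, and so are polynomial only up to logarithmic depth.

This dependence comes from multiplying operator norms across layers, and one might expect a finer analysis to remove it. We prove that no analysis can. In a deep sigmoid network, the *second* step of SGD drives the whole first layer into saturation. The information needed for the task is erased, and later steps do not restore it. A learning rate small enough to avoid this is too small to move the output.

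The effect is governed by one number. Walk backwards from the output of the architecture, choosing an incoming edge uniformly at each node. Let $\mathrm{len}$ be the number of steps needed to reach the first layer. We call $\Gamma=\mathbb E\,\chi^{\mathrm{len}}$ the *sensitivity* of the architecture, where $\chi>1$ depends on the activation. Its *effective depth* is $\log_\chi\Gamma$. Under the conditions stated in Section 3, width or time $\Gamma^{\Omega(1)}$ is necessary, and width polynomial in $\Gamma$ and the other parameters is sufficient. This has the following consequences.

- For fully connected networks, the range of depths in [6] is optimal.
- If each layer reads the previous $w$ layers, then polynomial-time learning holds exactly up to depth $O(w\log n)$, where $n$ is the input length. In particular, it holds for densely connected networks of any polynomial depth.
- Beyond logarithmic effective depth, single-example SGD on the Boolean cube retains only one bit of its input. It does not learn a single coordinate under the uniform distribution, even when that coordinate has small kernel norm.

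### 1.1 Related work

**Guarantees for deep networks.** For smooth activations, Du et al. [8] require width exponential in the depth for fully connected networks, and polynomial width for scaled residual networks. For the ReLU, Allen-Zhu, Li and Song [1] obtain polynomial dependence on the depth. We borrow their way of bounding an operator norm through nets of sparse vectors. Chen et al. [5] treat general graphs, with a width that is exponential in the number of nodes. They propose the mean path length as a practical notion of effective depth.

**Exploding gradients.** The constant $\chi$ and the chaotic regime $\chi>1$ come from the mean-field analyses of Poole et al. [12] and Schoenholz et al. [13]. The latter predicted, and observed in experiments, that deep chaotic networks are hard to train. Xiao, Pennington and Schoenholz [15] studied this regime at infinite width. Saturation of sigmoids during training was observed by Glorot and Bengio [10]. A large gradient at initialization is not by itself a lower bound, since the learning rate can be tuned and the trajectory may leave the initial region. We control the trajectory at finite width for all learning rates. The Gaussian conditioning method that we use is due to Bolthausen [4] and Bayati and Montanari [3]. Yang [16] applied it to backpropagation.

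**Lower bounds.** Shamir [14] proved that gradient descent needs time exponential in the depth on linear networks of width one. Hu, Xiao and Pennington [11] extended this to linear networks whose width is polynomially smaller than their depth. Eamaz [9] proves exponential fitting times for wide nonlinear networks with $\chi<1$ and learning rate $O(1/\text{width})$. There the smallest eigenvalue of the feature Gram matrix is itself exponentially small. Barzilai and Shamir [2] prove lower bounds for plain SGD that come from the difficulty of a multi-index target.

In our results the target is easy for the network's own initial features, the width may far exceed the depth, and the learning rate is unrestricted. We know of no earlier lower bound with these properties.

### 1.2 Discussion and future directions

The analysis in [6] treats the motion of the hidden layers as a perturbation of a convex problem. Our results locate, up to polynomial factors, the point at which this motion destroys the convex problem. The failure is specific to training all layers at a common rate.

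Several cases remain open. We do not treat a randomly initialized prediction layer, the ReLU, the regime $\chi\le1$, or architectures in which several nodes read the input. The exponents in our two bounds are far apart. Finally, for some activations and architectures, including $\tanh(z)$ itself, the lower bound applies only to runs whose weights stay below $\exp(\Gamma^{c})$. A run that violates this condition has weights with $\Gamma^{\Omega(1)}$ digits, so it is not efficient. Still, it would be interesting to remove the condition for every sigmoid.

## 2 Preliminaries

**Notation.** Throughout, $Z$ is a standard Gaussian. For a function $\varphi:\mathbb R\to\mathbb R$ we put $\|\varphi\|^2=\mathbb E\varphi(Z)^2$. Vectors carry the Euclidean norm and matrices the operator norm. The letters $K$ and $c$ denote large and small positive constants. They depend only on the activation $\sigma$ and the bias parameter $\beta\in[0,1)$, and may change from line to line.

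**Input space and loss.** As in [6], the input space is $\mathcal X=(\mathbb S^{d-1})^n\subset\mathbb R^{nd}$, so $\|\mathbf x\|^2=n$. The case $d=1$ is the Boolean cube. For a distribution $\mathcal D$ of examples, $\mathcal L_{\mathcal D}(f)=\mathbb E\,\ell(f(\mathbf x),y)$, where $\ell$ is convex and $1$-Lipschitz in its first argument. The lower bounds use the absolute loss $|\hat y-y|$, with the right derivative taken at the kink.

**Activations.** A *sigmoid* is an odd, nondecreasing, twice continuously differentiable function $\sigma$ that is concave on $[0,\infty)$, has $\|\sigma\|=1$, and for some $C\ge1$ satisfies
$$|\sigma|,|\sigma'|,|\sigma''|\le C,\qquad \sigma'(z)\le Ce^{-|z|/C},\qquad \Pr(0<\sigma'(Z)\le s)\le Cs^{1/C}\quad(s>0).$$
Normalized versions of $\tanh(gz)$ and $\operatorname{erf}(gz)$ are sigmoids for every $g>0$. A sigmoid is *flat* if it is constant beyond some point, for example if $\sigma'\propto(1-z^2)_+^2$. Otherwise $\sigma'>0$ everywhere.

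We fix a sigmoid, and assume throughout that
$$\chi:=(1-\beta)\|\sigma'\|^2>1 .$$
For $\beta=0$ this always holds, by the Gaussian Poincaré inequality. For $\beta=0$ and $\sigma\propto\tanh(8z)$ we have $\chi\ge64\,\mathbb E\operatorname{sech}^4(8Z)>4$.

**Computation skeletons.** A skeleton $\mathcal S$ [7] is a directed acyclic graph with $n$ input nodes and a single output node. We number the non-input nodes $1,\dots,N$ in topological order, with $N\ge2$. All our skeletons have a *stem*: node $1$ reads all the inputs, and no other node reads an input.

For $v\ge2$, we write $\mathrm{in}(v)$ for the set of in-neighbors of $v$, $\deg v$ for its size, and $\operatorname{avg}_u$ for the average over $u\in\mathrm{in}(v)$. The *chain*, with $\mathrm{in}(v)=\{v-1\}$, is the fully connected skeleton of depth $N$.

The network of width $r$ computes
$$\mathbf z^1=W^1\mathbf x+\mathbf b^1,\qquad \mathbf z^v=\sum_{u\in \mathrm{in}(v)}W^{vu}\mathbf h^u+\mathbf b^v,\qquad \mathbf h^v=\sigma(\mathbf z^v)\in\mathbb R^r,\qquad f(\mathbf x)=\langle\mathbf a,\mathbf h^N\rangle .$$

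**Neural network learning.** We analyze the following procedure.

> **Algorithm 1.** The parameters are a learning rate $\eta$, a batch size $m$, a number of steps $T$, and an overflow threshold $\Lambda\in[1,\infty]$.
>
> 1. Draw the entries of $W^1$, $W^{vu}$ and $\mathbf b^v$ as independent centered Gaussians of variances $\frac{1-\beta}{n}$, $\frac{1-\beta}{r\deg v}$ and $\beta$. Set $\mathbf a=0$.
> 2. For $t=1,\dots,T$, draw $m$ fresh examples. Subtract $\eta$ times the gradient of their average loss from all weights and biases.
>
> The predictor after $t$ steps is $f_t$. If a weight exceeds $\Lambda$ in absolute value, the run is aborted, and $f_t=0$ from then on.

For $\Lambda=\infty$ this is the algorithm of [6] with one output and a zero prediction layer.

**Kernel classes.** Let $\hat\sigma(\rho)=\mathbb E\sigma(Z)\sigma(Z')$ for standard Gaussians $Z,Z'$ of correlation $\rho$. Define
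$$\kappa_1(\mathbf x,\mathbf x')=\hat\sigma\big(\beta+(1-\beta)\langle\mathbf x,\mathbf x'\rangle/n\big),\qquad \kappa_v=\hat\sigma\big(\beta+(1-\beta)\operatorname{avg}_u\kappa_u\big).$$
The conjugate kernel is $\kappa=\kappa_N$, and $\|\cdot\|_\kappa$ is the norm of its Hilbert space. The guarantee in question is that, with probability at least $1-\delta$ over the initialization,
$$\min_{t\le T}\ \mathbb E\,\mathcal L_{\mathcal D}(f_t)\le\inf_{\|h\|_\kappa\le M}\mathcal L_{\mathcal D}(h)+\epsilon .\tag{1}$$
Expectations of losses are always over the training examples.

## 3 Main results

Define
$$\Gamma_1=1,\qquad \Gamma_v=\chi\operatorname{avg}_u\Gamma_u,\qquad \Gamma=\Gamma_N,\qquad \Gamma^*=\max_v\Gamma_v .$$
For the chain, $\Gamma=\Gamma^*=\chi^{N-1}$. We call the threshold $\Lambda$ *admissible* if at least one of the following holds:

- $\Lambda\le\exp(\Gamma^c)$;
- $\sigma$ is flat;
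- $\chi>4$ and $\Gamma\ge\chi^{N-1}/2$.

Thus $\Lambda=\infty$ is admissible for a flat sigmoid on any skeleton, and for $\tanh(8z)$ with $\beta=0$ on the chain.

**Theorem 1.** Let $\mathcal S$ be the chain and let $d\ge2$. There is a distribution $\mathcal D$, uniform on two examples, on which some $h$ with $\|h\|_\kappa\le K$ has zero loss, and for which the following holds. Run Algorithm 1 with

- $r\ge K\log N$ and $nrT\le 2^{cN}$,
- any batch size $m$ and any admissible $\Lambda$.

With probability at least $0.9$ over the initialization:

1. For every $\eta>0$ and every $t\le T$, we have $\mathbb E\mathcal L_{\mathcal D}(f_t)\ge1$.
2. Some prediction layer of norm at most $K/\sqrt r$ has zero loss on top of the initial hidden layers. Hence SGD on the last layer alone reaches expected loss $\epsilon$ within $K/\epsilon^2$ steps.

The lower bound extends to general skeletons.

**Theorem 2.** Let $d\ge2$. There is a distribution $\mathcal D$, uniform on two examples, on which some $h$ with $\|h\|_\kappa\le KN\sqrt{\Gamma^*/\Gamma}$ has zero loss, and for which the following holds. Run Algorithm 1 with

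- $r\ge KN^2\log N$ and $nrT\,\Gamma^*/\Gamma\le\Gamma^c$,
- any batch size $m$ and any admissible $\Lambda$.

With probability at least $0.9$ over the initialization, $\mathbb E\mathcal L_{\mathcal D}(f_t)\ge1$ for every $\eta>0$ and every $t\le T$.

The two inputs in these theorems are very close to each other. For single-example SGD, no special distribution is needed.

**Theorem 3.** Let $\mathcal X=\{\pm1\}^n$ with $n$ even, and suppose that $\sigma$ is not flat. Fix any sequence of examples with labels $\pm1$ whose first two inputs satisfy $|\langle\mathbf x_1,\mathbf x_2\rangle|\le n/2$. Run Algorithm 1 on this sequence with

- $r\ge KN^2\log N$ and $nrT\le\Gamma^c$,
- $m=1$ and any admissible $\Lambda$.

With probability at least $0.99$ over the initialization, for every $\eta>0$ and every $2\le t\le T$, the predictor $f_t$ is uniformly within $0.01$ of a function of the single bit $\operatorname{sign}(\langle\mathbf x,\mathbf x_2\rangle+1)$.

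In the other direction, width polynomial in the sensitivity is enough.

**Theorem 4.** Let $\mathcal D$ and $\ell$ be arbitrary, let $M\ge1$, and let $\epsilon,\delta\in(0,1)$. Then (1) holds for Algorithm 1 with

- $\eta=\epsilon/(4C^2r)$ and $T=\lceil16C^2M^2/\epsilon^2\rceil$,
- $r\ge\big(KndN\Gamma^*M\log(2/\delta)/\epsilon\big)^K$,
- any batch size $m$ and any $\Lambda\ge r$.

We always have $\Gamma^*\le\chi^{\mathrm{depth}(\mathcal S)}$. Unlike the bound in [6], Theorem 4 involves no product of in-degrees, and its number of steps does not depend on the skeleton.

### 3.1 Implications

Fix $d\ge2$ and a sequence of skeletons with $n$ inputs and $\mathrm{poly}(n)$ nodes. Say that SGD *learns the conjugate kernel class in polynomial time* if there is a polynomial $p$ with the following property. For all $n,M,\epsilon$ and all $r\ge p(nM/\epsilon)$, some choice of $\eta$, $m$ and $T\le p(r)$ achieves (1) for all $\mathcal D$ and $\ell$, with $\delta=1/2$ and $\Lambda=2^{p(r)}$. Theorems 2 and 4 give the following.

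**Corollary 5.** Suppose that $\Gamma^*\le\mathrm{poly}(n)\,\Gamma$. Then SGD learns the conjugate kernel class in polynomial time if and only if $\Gamma\le \mathrm{poly}(n)$. For flat sigmoids the same holds with $\Lambda=\infty$.

**Corollary 6.** Let $\mathrm{in}(v)=\{u\ge1: v-w\le u<v\}$, where $w\le N\le\mathrm{poly}(n)$. Then SGD learns the conjugate kernel class in polynomial time if and only if $N=O(w\log n)$.

*Proof.* By induction $\Gamma_v$ is nondecreasing, so $\Gamma^*=\Gamma$. Every path from $1$ to $N$ has at least $(N-1)/w$ edges, so $\Gamma\ge\chi^{(N-1)/w}$.

For $v\le w+1$ we have $\sum_{u\le v}\Gamma_u=\prod_{j<v}(1+\chi/j)\le(ew)^\chi$. Since $\frac\chi w\sum_{j\ge1}e^{-\chi j/w}\le1$, induction gives $\Gamma_v\le(ew)^\chi e^{\chi v/w}$ for all $v$. ∎

The last implication concerns the cube.

**Corollary 7.** Let $\mathcal S$ be the chain with an extra edge from $1$ to $N$, where $N=\omega(\log n)$ and $n$ is even. Let $\mathbf x$ be uniform on $\{\pm1\}^n$, and let the label be its first coordinate. This target has kernel norm at most $K\sqrt n$. Suppose that $\sigma$ is not flat, $m=1$, $\Lambda$ is admissible, $r\ge KN^2\log N$, and $r,T\le\mathrm{poly}(n)$. Then for large $n$, with probability at least $0.98$, we have $\mathcal L_{\mathcal D}(f_t)\ge0.98$ for all $\eta>0$ and all $2\le t\le T$. The zero predictor has loss $1$.

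*Proof.* The kernel is a power series in $\langle\mathbf x,\mathbf x'\rangle/n$ with nonnegative coefficients. Its linear coefficient is at least $(1-\beta)^2\hat\sigma'(0)^2/2>0$, which gives the norm bound.

We have $\Gamma\ge\chi^{N-1}/2$, and $|\langle\mathbf x_1,\mathbf x_2\rangle|\le n/2$ with probability $1-o(1)$. So Theorem 3 applies. All coordinates have the same absolute correlation with the retained bit, and this correlation is therefore at most $1/\sqrt n$. Hence every function of that bit has loss at least $1-1/\sqrt n$. ∎

### 3.2 Extensions

For Theorems 1 and 2 we prove a stronger, pathwise statement. Given the first two batches, with probability at least $0.99$ the predictions on the two inputs differ by at most $0.01$ for all $\eta>0$ and all $2\le t\le T$. The later batches may be chosen adversarially from the two examples.

Besides Lipschitzness, the proof of this statement uses only that the derivatives of the loss in the first two steps are $\pm1$. It therefore also covers the hinge loss with opposite labels whenever $\eta<1/(C^2r)$, because then $|f_1|<1$.

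## 4 Proofs

**Notation.** Let $D^v=\operatorname{diag}\sigma'(\mathbf z^v)$ and $J^{vu}=\partial\mathbf h^v/\partial\mathbf h^u$. Thus $J^{uu}=I$, $J^{vu}=0$ for $v<u$, and $J^{vu}=D^v\sum_{w\in\mathrm{in}(v)}W^{vw}J^{wu}$ for $v>u$. We write $\Gamma_v(\theta)$ for $\Gamma_v$ computed with $\theta$ in place of $\chi$.

By concavity, $0\le z\sigma'(z)\le\sigma(z)$ for $z\ge0$, and the second inequality is strict for large $z$. Hence
$$\|z\sigma'(z)\|<1<\|\sigma'\|.\tag{2}$$
The Hermite expansion shows that $\hat\sigma$ is an odd power series with nonnegative coefficients, with $\hat\sigma(1)=1$ and $\hat\sigma'(1)=\|\sigma'\|^2$ (see [7]). So $\hat\sigma$ is increasing and $\|\sigma'\|^2$-Lipschitz, and $\hat\sigma(-1/2)>-1/2$.

### 4.1 Overview

Since $\mathbf a=0$ initially, the first step changes only the prediction layer. The second step therefore backpropagates through an untouched random network. We show that it moves every responsive stem neuron by $\eta^2\Gamma^{\Omega(1)}$. The main point is that the gradients of different examples cannot cancel, whatever the batch. We obtain this by following the *least eigenvalue* of their Gram matrix down the skeleton.

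If $\eta\ll1/(rT)$, the output never moves. Otherwise the stem saturates, and its derivatives become exponentially small in $\Gamma^{\Omega(1)}$. We do not need to describe the upper layers after that. A worst-case bound on their growth shows that they cannot revive the stem.

Section 4.2 contains the deterministic bounds. Section 4.3 analyzes SGD given suitable initial conditions, and Section 4.4 establishes these conditions.

### 4.2 Bounds on the network

Write $f_t(\mathbf x)=F_t(\mathbf h^1)$, where $F_t:[-C,C]^r\to\mathbb R$ is computed by the nodes above the stem. Let $\mathrm{Lip}$ be the largest Lipschitz constant of $F_t$ over the times $t\le T$ at which the run has not been aborted.

**Lemma 8.**

(a) $|f_t|\le C^2r\eta t$.

(b) $\log\mathrm{Lip}\le KN\log(Nr\Lambda)$.

(c) If all $\|W^{vu}\|\le3$ initially, then $\log \mathrm{Lip}\le K2^N\log(NrT(1+\eta))$.

*Proof.* Each step changes $\mathbf a$ by at most $\eta C\sqrt r$, which gives (a). For (b), the vector $\mathbf a$ and all matrices $W^{vu}$ have norm at most $r\Lambda$. Backward induction gives $\|\partial F_t/\partial\mathbf h^v\|\le(NCr\Lambda)^{N-v+1}$.

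For (c), let $Q_u$ be the larger of $1$ and the supremum of $\|\partial F_t/\partial\mathbf h^v\|$ over all $v\ge u$, all $t\le T$, and all arguments of $F_t$. Summing the updates gives $\|W^{vu}\|\le3+T\eta C^2\sqrt r\,Q_v$ at all times. With $E=4C^3NrT(1+\eta)$, the chain rule gives $Q_u\le EQ_{u+1}^2$, and $Q_N\le E$. Hence $EQ_1\le(EQ_N)^{2^{N-1}}\le E^{2^N}$. ∎

**Lemma 9.** Let the hidden weights $\mathbf W$ satisfy $\|W^1\|\le3\sqrt r$ and $\|W^{vu}\|\le3$. Fix an input $\tilde{\mathbf x}$ and a number $A\ge\max(3,C,N,\max_{u,v}\|J^{vu}(\tilde{\mathbf x})\|)$, and let $r\ge\max(n,A^{60})$. Suppose that $\|\mathbf x-\tilde{\mathbf x}\|\le1/r$, and that each matrix and bias vector of $\mathbf W'$ is within $r^{-3/4}$ of its counterpart in $\mathbf W$. Then
$$\|\mathbf h^N(\mathbf W',\mathbf x)-\mathbf h^N(\mathbf W,\tilde{\mathbf x})\|\le1 .$$
Moreover, at $(\mathbf W',\mathbf x)$ we have $\|\partial f/\partial\mathbf h^u\|\le2A\|\mathbf a\|$ for all $u$.

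*Proof.* Let $\rho=3A^2r^{-1/4}$, so that $9A^{10}\rho\le1$. Let $\boldsymbol\Delta^v$ and $\boldsymbol\zeta^v$ be the changes in $\mathbf h^v$ and $\mathbf z^v$. Then $\boldsymbol\zeta^v=\sum_uW^{vu}\boldsymbol\Delta^u+\mathbf e^v$ with $\|\mathbf e^v\|\le\rho$, where the sum is empty for $v=1$. By Taylor's theorem,
$$\boldsymbol\Delta^v=D^v\sum_uW^{vu}\boldsymbol\Delta^u+\boldsymbol\xi^v,\qquad\|\boldsymbol\xi^v\|\le C\rho+C\|\boldsymbol\zeta^v\|^2 .$$
Therefore $\boldsymbol\Delta^v=\sum_{u\le v}J^{vu}\boldsymbol\xi^u$.

Suppose that $\|\boldsymbol\xi^u\|\le2A\rho$ for all $u<v$. Then $\|\boldsymbol\Delta^u\|\le2A^3\rho$ for $u<v$, so $\|\boldsymbol\zeta^v\|\le3A^5\rho$, and so $\|\boldsymbol\xi^v\|\le2A\rho$. By induction these bounds hold at all nodes, which proves the first claim.

They also show that each matrix $D^vW^{vu}$ changes by at most $4A^7\rho$. Let $g$ be the largest norm of the gradients $\partial f/\partial\mathbf h^u$ at $(\mathbf W',\mathbf x)$. These gradients satisfy the unperturbed backpropagation recursion, up to an error of norm at most $4NA^7\rho g$ at each node. Solving the recursion gives $g\le A\|\mathbf a\|+4A^{10}\rho g$, so $g\le2A\|\mathbf a\|$. ∎

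### 4.3 Optimization given the initial conditions

#### 4.3.1 A saturated stem stays saturated

**Lemma 10.** Let $\mathcal X'\subseteq\mathcal X$ contain all training inputs. Let $Y\ge1$ satisfy either $\sigma'(Y)=0$ or
$$Y\ge K\log\big(nrT(1+\eta)(1+\mathrm{Lip})\big).\tag{3}$$
Suppose that after two steps, each stem neuron $j$ has either $|z^1_j|\ge2Y$ on all of $\mathcal X'$, or $\sigma'(z_j^1)=0$ on all of $\mathcal X'$. If $\mathbf x,\mathbf x'\in\mathcal X'$ give the same sign pattern of $\mathbf z^1$ at that time, then $|f_t(\mathbf x)-f_t(\mathbf x')|\le0.01$ for $2\le t\le T$.

*Proof.* The claim is trivial once the run has been aborted. A neuron of the second kind never moves, and it has the same output on $\mathbf x$ and $\mathbf x'$.

Consider a neuron of the first kind. As long as $|z_j^1|\ge Y$ on $\mathcal X'$, one step changes $z^1_j$ at any input by at most $\eta(n+1)\,\mathrm{Lip}\cdot\sigma'(Y)\le1/T$. So until time $T$ it keeps its signs and satisfies $|z^1_j|\ge Y$ on $\mathcal X'$. It follows that
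$$|f_t(\mathbf x)-f_t(\mathbf x')|\le\mathrm{Lip}\cdot\sqrt r\int_Y^\infty\sigma'\le0.01 .\qquad∎$$

#### 4.3.2 Learning when the sensitivity is small

We follow the online learning argument of [6], and use two facts stated there.

- **Sparse representation.** If $\|h^*\|_\kappa\le M$ and $\epsilon>0$, then there is $h=\sum_iw_i\kappa(\mathbf x_i,\cdot)$ with at most $\lceil M^2/\epsilon^2\rceil$ terms such that $|w_i|\le\epsilon$, $\|h\|_\kappa\le M$ and $\mathcal L_{\mathcal D}(h)\le\mathcal L_{\mathcal D}(h^*)+\epsilon$.
- **Regret bound.** Online gradient descent, started at $0$ and run on $T$ convex $L$-Lipschitz functions, has average regret at most $\|\mathbf a^*\|^2/(2\eta T)+\eta L^2/2$ against any $\mathbf a^*$.

**Lemma 11.** Take $\eta$ and $T$ as in Theorem 4, and $\Lambda=\infty$. Suppose that the initial weights satisfy the assumptions of Lemma 9, with a common $A$, at every point of a $(1/r)$-net of $\mathcal X$. Suppose also that $\langle\mathbf h^N(\mathbf x),\mathbf h^N(\mathbf x')\rangle/r$ is initially within $\nu$ of $\kappa(\mathbf x,\mathbf x')$ for all pairs in the net. If
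$$r\ge(AT^2)^4\qquad\text{and}\qquad\nu+r^{-1/2}+\Gamma/r\le c\epsilon^2/M^2,$$
then the inequality (1) holds. Moreover, every hidden matrix and bias vector moves by at most $r^{-3/4}$.

*Proof.* We have $\|\mathbf a_t\|\le T/\sqrt r$. As long as Lemma 9 applies, each step moves each hidden matrix and bias vector by at most $AT/r$. The total is at most $AT^2/r\le r^{-3/4}$, so the lemma applies throughout.

The kernel is $\chi\Gamma$-Lipschitz as a function of $\langle\mathbf x,\mathbf x'\rangle/n$. Passing to the nearest net points, we get for all $\mathbf x,\mathbf x'$ and all $t\le T$,
$$\big|\langle\mathbf h^N_t(\mathbf x),\mathbf h_0^N(\mathbf x')\rangle/r-\kappa(\mathbf x,\mathbf x')\big|\le K(\nu+r^{-1/2}+\Gamma/r).$$

Take a sparse representation $h$ with accuracy $\epsilon/4$, so that $\sum_i|w_i|\le KM^2/\epsilon$. Put $\mathbf a^*=\frac1r\sum_iw_i\mathbf h_0^N(\mathbf x_i)$. The last display gives $r\|\mathbf a^*\|^2\le2M^2$, and $|\langle\mathbf a^*,\mathbf h_t^N(\mathbf x)\rangle-h(\mathbf x)|\le\epsilon/4$ for all $\mathbf x$ and $t$.

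The prediction layer performs online gradient descent on convex $C\sqrt r$-Lipschitz functions. Its average regret against $\mathbf a^*$ is at most $\epsilon/4+\epsilon/8$. Each batch is independent of the current weights, so taking expectations gives (1). ∎

### 4.4 Initial conditions

Fix two inputs $\mathbf x_1,\mathbf x_2$. A subscript $p\in\{1,2\}$ denotes evaluation at $\mathbf x_p$ with the initial weights. Let $0<\alpha\le c$ and $\theta=(1-\alpha)\chi>1$. A statement holds *typically* if it fails with probability at most $KNe^{-c\alpha^2r}$. Replacing $\alpha$ by a constant multiple does not change this notion.

Given the nodes before $v$, the pairs $(z^v_{1,k},z^v_{2,k})$, $k\le r$, are i.i.d. centered Gaussians with covariance
$$\beta+(1-\beta)\operatorname{avg}_u\langle\mathbf h^u_p,\mathbf h^u_{p'}\rangle/r .$$
For $v=1$, the average is replaced by $\langle\mathbf x_p,\mathbf x_{p'}\rangle/n$. We denote the two variances by $q^v_p$.

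We use the following consequence of the Bernstein and Hoeffding inequalities. Let $\boldsymbol\xi\in\mathbb R^r$ have independent, centered, $Cs$-subgaussian coordinates. Let $\Pi$ be a fixed orthogonal projection of rank at most $6$. Except with probability $Ke^{-c\alpha^2r}$,
$$\big|\|\boldsymbol\xi\|^2-\mathbb E\|\boldsymbol\xi\|^2\big|\le\alpha s^2r/8\qquad\text{and}\qquad\|\Pi\boldsymbol\xi\|^2\le\alpha s^2r/8 .\tag{4}$$

#### 4.4.1 The forward pass

**Lemma 12.** Typically, the following hold.

(a) For all $v$ and $p$, both $q^v_p$ and $\|\mathbf h^v_p\|^2/r$ are within $\alpha$ of $1$, and $\|\sigma'(\mathbf z^v_p)\|^2/r$ is within $\alpha$ of $\|\sigma'\|^2$.

(b) $|\langle\mathbf h^N_1,\mathbf h^N_2\rangle/r-\kappa(\mathbf x_1,\mathbf x_2)|\le\alpha N\Gamma$.

(c) If $\langle\mathbf x_1,\mathbf x_2\rangle\ge0$, then $\langle\mathbf h^N_1,\mathbf h^N_2\rangle\ge-r/2$.

*Proof.* Let $\alpha'=c\alpha$ and $V(q)=\mathbb E\sigma(\sqrt qZ)^2$. Then $V(1)=1$, and $V'(1)=\mathbb EZ\sigma(Z)\sigma'(Z)\in(0,1)$ by (2). So for some constant $\lambda<1$, we have $|V(q)-1|\le\lambda|q-1|$ near $q=1$. Hoeffding's inequality with deviation $(1-\lambda)\alpha'$ now shows, node by node, that $q_p^v$ and $\|\mathbf h_p^v\|^2/r$ stay within $\alpha'$ of $1$. Another application gives the rest of (a).

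Let $k_v=\langle\mathbf h^v_1,\mathbf h^v_2\rangle/r$, and extend $\hat\sigma$ by constants outside $[-1,1]$. Since the variances are within $\alpha'$ of $1$, Hoeffding's inequality also gives
$$\big|k_v-\hat\sigma(\beta+(1-\beta)\operatorname{avg}_uk_u)\big|\le K\alpha'\le\alpha ,$$
and $|k_1-\kappa_1|\le\alpha$. Induction yields $|k_v-\kappa_v|\le\alpha v\Gamma_v$, which proves (b). Under the assumption of (c), it yields $k_v\ge\hat\sigma(-1/2)-\alpha\ge-1/2$. ∎

Let $\tau_v=\operatorname{dist}(\mathbf h^v_2,\mathbb R\mathbf h^v_1)^2/r$. Put $\bar\tau_v=\operatorname{avg}_u\tau_u$ for $v\ge2$, and $\bar\tau_1=1-\langle\mathbf x_1,\mathbf x_2\rangle^2/n^2$.

**Lemma 13.** For $\tau_*=c\alpha^2$, typically $\tau_v\ge\theta\min(\bar\tau_v,\tau_*)$ for all $v$. The same inequalities hold with $\tau_v$ replaced by $1-\kappa_v(\mathbf x_1,\mathbf x_2)$ and $\bar\tau_1$ replaced by $1-\langle\mathbf x_1,\mathbf x_2\rangle/n$.

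*Proof.* Condition on the nodes before $v$, and let $s^2=(1-\beta)\min(\bar\tau_v,\tau_*)$. The conditional variance of $z^v_{2,k}$ given $z^v_{1,k}$ is
$$\min_\lambda\mathbb E(z^v_{2,k}-\lambda z^v_{1,k})^2\ge(1-\beta)\bar\tau_v.\tag{5}$$
So we can write $\mathbf z^v_2=\tilde{\mathbf z}+s\mathbf g$, with $\mathbf g$ standard Gaussian and independent of $(\mathbf z_1^v,\tilde{\mathbf z})$. Condition on the latter pair as well, and put
$$\boldsymbol\xi=\sigma(\tilde{\mathbf z}+s\mathbf g)-\mathbb E_{\mathbf g}\,\sigma(\tilde{\mathbf z}+s\mathbf g).$$
Its coordinates are independent, centered and $Cs$-subgaussian. By Cauchy–Schwarz and Gaussian integration by parts,
$$\mathbb E\xi_k^2\ge(\mathbb Eg_k\xi_k)^2=s^2\big(\mathbb E\sigma'(\tilde z_k+sg_k)\big)^2\ge s^2\big(\sigma'(\tilde z_k)^2-2C^2s\big).\tag{6}$$
The $\tilde z_k$ are i.i.d. with variance $q_2^v-s^2$. By Lemma 12(a), applied with a small multiple of $\alpha$, and by Hoeffding's inequality, typically $\mathbb E\|\boldsymbol\xi\|^2\ge s^2r(\|\sigma'\|^2-\alpha/2)$.

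Let $\Pi$ project onto the span of $\mathbf h_1^v$ and $\mathbb E_{\mathbf g}\mathbf h^v_2$. By (4) and (2),
$$r\tau_v\ge\|(I-\Pi)\boldsymbol\xi\|^2\ge s^2r(\|\sigma'\|^2-\alpha)\ge(1-\alpha)\|\sigma'\|^2s^2r .$$
This proves the first claim.

For the kernel, average (6) over $\tilde z_k\sim\mathcal N(0,1-s^2)$. This gives $1-\hat\sigma(1-s^2)\ge(1-\alpha)\|\sigma'\|^2s^2$ whenever $s^2\le\tau_*$. The second claim follows because $\hat\sigma$ is increasing. ∎

**Lemma 14.** Fix an input, a node $u$ and a unit vector $\mathbf e$. Typically, $\|J^{vu}\mathbf e\|^2\le\Gamma_v((1+\alpha)\chi)$ for all $v$.

*Proof.* The claim is trivial for $v\le u$. For $v>u$, condition on the earlier nodes and let $\dot{\mathbf z}=\sum_{w\in\mathrm{in}(v)}W^{vw}J^{wu}\mathbf e$. The pairs $(z^v_k,\dot z_k)$ are i.i.d. centered Gaussians. Their variances are $q=q^v$ and $s^2=(1-\beta)\operatorname{avg}_w\|J^{wu}\mathbf e\|^2/r$. If $\rho$ is their correlation, then by (2),
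$$\mathbb E\,\sigma'(z_k^v)^2\dot z_k^2=s^2\,\mathbb E\big[\sigma'(\sqrt qZ)^2(\rho^2Z^2+1-\rho^2)\big]\le s^2\big(\|\sigma'\|^2+K|q-1|\big).$$
Each of these variables is at most $C^2\dot z_k^2$. So Lemma 12(a) and Bernstein's inequality give $\|J^{vu}\mathbf e\|^2\le(1+\alpha)\chi\operatorname{avg}_w\|J^{wu}\mathbf e\|^2$, and induction concludes. ∎

#### 4.4.2 The backward pass

Fix numbers $\pi_1,\pi_2$ with $|\pi_1|+|\pi_2|=1$, and let $\boldsymbol\omega=\pi_1\mathbf h^N_1+\pi_2\mathbf h^N_2$. Let $\boldsymbol\delta^v_p$ be the gradient of $f(\mathbf x_p)$ with respect to $\mathbf z^v$ when $\mathbf a=\boldsymbol\omega$. That is,
$$\boldsymbol\delta^N_p=D^N_p\boldsymbol\omega,\qquad\boldsymbol\delta^u_p=D^u_p\sum_{v:\,u\in\mathrm{in}(v)}(W^{vu})^\top\boldsymbol\delta^v_p .$$
Fix a nonempty set $P\subseteq\{1,2\}$. Let $\lambda_v$ be the least eigenvalue of the Gram matrix of $(\boldsymbol\delta_p^v)_{p\in P}$. Let $\Pi_u$ project onto the span of $\mathbf h_1^u$ and $\mathbf h^u_2$.

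**Lemma 15.** If $P=\{1,2\}$, then typically $\lambda_N\ge c\min(1,\bar\tau_N)^4$. If $P=\{2\}$ and $\pi_2=0$, then typically $\lambda_N\ge c$.

*Proof.* By the mean value theorem, there is a bounded open interval $\mathcal I\subset(0,\infty)$ on which $\sigma$, $\sigma'$ and $-\sigma''$ are all at least $c$. Condition on the nodes before $N$, and write $(z,z')=(z^N_{1,k},z^N_{2,k})$.

For unit variances, the event $|z|,|z'|\in\mathcal I$ has positive probability at every correlation in $[-1,1]$. Its probability is lower semicontinuous in the covariance. By compactness it is at least a constant $c_1>0$ whenever the variances are close to $1$, as they are by Lemma 12(a). So the event typically occurs for some $k$, which proves the second claim.

For the first claim, let $s^2=(1-\beta)\min(1,\bar\tau_N)$. Take $\varphi\in\{\sigma,\sigma'\}$, numbers with $|u_1|+|u_2|\ge1$, a point $z$ with $|z|\in\mathcal I$, and $0<\gamma\le c$. Consider the set
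$$\{z':|z'|\in\mathcal I,\ |u_1\varphi(z)+u_2\varphi(z')|\le\gamma\}.$$
It is empty if $|u_2|$ is below a small constant. Otherwise it has measure at most $K\gamma$, since $|\varphi'|\ge c$ on $\pm\mathcal I$. By (5), the conditional density of $z'$ given $z$ is at most $1/s$. So for $\gamma=cs$, the variable $z'$ falls in this set with probability at most $c_1/3$.

The matrix with columns $\boldsymbol\delta_1^N,\boldsymbol\delta^N_2$ has i.i.d. rows
$$\mathbf R_k=\big(\pi_1\sigma(z)+\pi_2\sigma(z')\big)\cdot\big(\sigma'(z),\sigma'(z')\big).$$
Applying the estimate to both factors shows that $\Pr(|\langle\mathbf R_k,\mathbf u\rangle|\ge cs^2)\ge c_1/3$ for every fixed unit vector $\mathbf u$. Hence, except with probability $Ke^{-cr}$, some row in the first half has norm at least $cs^2$, and some row in the second half has a component of size at least $cs^2$ orthogonal to it. These two rows have bounded norms and determinant at least $cs^4$ in absolute value. So $\lambda_N\ge cs^8$. ∎

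The next lemma is the core of the lower bound.

**Lemma 16.** On an extension of the probability space, we can write
$$\boldsymbol\delta^1_p=D^1_p\Big(\mathbf o_p+\sqrt{\mu/r}\,(I-\Pi_1)\mathbf g_p\Big),\qquad p\in P.$$
Here the $\mathbf g_p$ are independent standard Gaussian vectors. They are jointly independent of $\mu$, the vectors $\mathbf o_p$, and the two forward passes. Typically, $\mu\ge c\,\lambda_N\Gamma_N(\theta)$.

*Proof.* Reveal $W^1$, the biases, and the matrices $W^{vu}\Pi_u$ in topological order. Call this information $\mathcal F$. It determines both forward passes. Given the earlier information, $W^{vu}(I-\Pi_u)$ is independent of $W^{vu}\Pi_u$, and it affects nothing that is revealed later. We may therefore write
$$W^{vu}=W^{vu}\Pi_u+\tilde W^{vu}(I-\Pi_u),$$
where the $\tilde W^{vu}$ are distributed as the initial matrices and are independent of $\mathcal F$.

Fix $u<N$. Condition on $\mathcal F$ and on all $\tilde W^{vw}$ with $w>u$. This determines $\boldsymbol\delta^v_p$ for all $v>u$. In what follows, sums over $v$ range over the nodes with $u\in\mathrm{in}(v)$. Put
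$$\mathbf y_p=\sum_v(\tilde W^{vu})^\top\boldsymbol\delta^v_p,\qquad\mu_u=(1-\beta)\sum_v\frac{\lambda_v}{\deg v}.$$
The tuples $(y_{p,k})_{p\in P}$, $k\le r$, are i.i.d. centered Gaussians with covariance at least $(\mu_u/r)I$. Hence $\mathbf y_p=\mathbf y'_p+\sqrt{\mu_u/r}\,\mathbf g_p$, with independent standard Gaussians $\mathbf g_p$ that are independent of the $\mathbf y_p'$. Collecting the terms that do not involve the $\mathbf g_p$ gives
$$\boldsymbol\delta^u_p=D^u_p\Big(\mathbf o_p+\sqrt{\mu_u/r}\,(I-\Pi_u)\mathbf g_p\Big).\tag{7}$$
For $u=1$ this is the stated representation, with $\mu=\mu_1$.

For $u>1$, condition on the $\mathbf y'_p$ as well. Let $\Pi$ project onto the span of the vectors $D^u_p\mathbf o_p$, $D^u_p\mathbf h^u_1$ and $D^u_p\mathbf h_2^u$ for $p\in P$. Its rank is at most $6$, and by (7),
$$(I-\Pi)\boldsymbol\delta^u_p=\sqrt{\mu_u/r}\,(I-\Pi)D_p^u\mathbf g_p .$$
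By Lemma 12(a), (4) and Bernstein's inequality, typically
$$\|D^u_p\mathbf g_p\|^2\ge r\Big(\|\sigma'\|^2-\frac\alpha4\Big),\qquad\|\Pi D^u_p\mathbf g_p\|^2\le\frac{\alpha r}8,\qquad|\langle D^u_1\mathbf g_1,D^u_2\mathbf g_2\rangle|\le\frac{\alpha r}8 .$$
The last bound is needed only when $|P|=2$. Projecting vectors can only decrease their Gram matrix in the semidefinite order. So
$$\lambda_u\ge(\|\sigma'\|^2-\alpha)\mu_u\ge\theta\sum_v\frac{\lambda_v}{\deg v}.$$
Finally, $\Gamma_N(\theta)$ is the sum, over all paths from $1$ to $N$, of the product of $\theta/\deg v$ over the nodes $v\neq1$ of the path. Unrolling the last inequality therefore gives $\mu_1\ge(1-\beta)\lambda_N\Gamma_N(\theta)/\theta$. ∎

#### 4.4.3 The second step of SGD

We now fix the parameters for the lower bounds.

- For Theorem 1, let $\alpha$ be a constant so small that $(1+\alpha)\chi\le\theta^2$, and that $\theta>4$ if $\chi>4$.
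- For Theorems 2 and 3, let $\alpha=c/N$. Then $\Gamma_v((1\pm\alpha)\chi)$ is within a factor of $2$ of $\Gamma_v$.

Put $G=\Gamma_N(\theta)$. Put $H=\max_v\Gamma_v(\theta)/G$ for Theorems 1 and 2, and $H=1$ for Theorem 3. Let $B=nrTH$. In all cases,
$$\Gamma_N((1+\alpha)\chi)\le4G^2,\qquad r\ge K_0\alpha^{-2}\log(N/\alpha),\qquad B\le G^{c_0}.\tag{8}$$
We can make $K_0$ as large and $c_0$ as small as we wish, by choosing the constants in the theorems. The exponents in expressions $B^K$ below do not depend on this choice. In particular, $O(r)$ typical events hold together with probability as close to $1$ as we wish.

For Theorems 1 and 2, choose $\mathbf x_1,\mathbf x_2$ with
$$\tau_0:=1-\langle\mathbf x_1,\mathbf x_2\rangle/n=\tau_*/(HG).$$
This is possible because $d\ge2$. Let $\mathcal D$ be uniform on $(\mathbf x_1,1)$ and $(\mathbf x_2,10)$, and let $\mathcal X'=\{\mathbf x_1,\mathbf x_2\}$. By Lemma 13 and induction, typically $\tau_v\ge\tau_*\Gamma_v(\theta)/(HG)$ for all $v$. The truncation at $\tau_*$ does not affect this induction, because these lower bounds never exceed $\tau_*$. The same argument applies to the kernel. Thus
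$$\tau_1\ge\tau_0,\qquad\bar\tau_N\ge\frac{\tau_*}{\theta H},\qquad\tau_N\ge\frac{\tau_*}H,\qquad1-\kappa(\mathbf x_1,\mathbf x_2)\ge\frac{\tau_*}H.\tag{9}$$
For Theorem 3, let $\mathbf x_1,\mathbf x_2$ be the first two inputs, and let $\mathcal X'=\mathcal X$.

**Lemma 17.** Fix the first two batches. With probability at least $0.995$, the following holds for all $\eta\ge1/(200C^2rT)$, with $Y=(1+\eta)\sqrt G/B^K$. After two steps, each stem neuron has $|z_j^1|\ge2Y$ on all of $\mathcal X'$, or $\sigma'(z^1_j)=0$ on all of $\mathcal X'$. In Theorems 1 and 2, the inputs $\mathbf x_1$ and $\mathbf x_2$ then give the same sign pattern of $\mathbf z^1$. In Theorem 3, the sign pattern at $\mathbf x$ depends only on $\operatorname{sign}(\langle\mathbf x,\mathbf x_2\rangle+1)$.

*Proof.* The first step leaves the hidden weights unchanged and sets $\mathbf a=\eta\boldsymbol\omega$. Here $\pi_p$ is the frequency of $\mathbf x_p$ in the first batch, multiplied by the sign of its label. The second step adds to $\mathbf z^1(\mathbf x)$ the vector
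$$\eta^2\sum_p\pi'_p\big(\langle\mathbf x_p,\mathbf x\rangle+1\big)\boldsymbol\delta^1_p.\tag{10}$$
The numbers $|\pi'_p|$ are the frequencies in the second batch. Their signs depend on $\eta$ and on the weights, but there are at most four possibilities, and we take a union bound over them.

Use $P=\{1,2\}$ for Theorems 1 and 2, and $P=\{2\}$ for Theorem 3. By (9) and Lemmas 15 and 16, we may assume that $\mu\ge G/B^K$.

*The initial stem.* By Gaussian tail bounds and the definition of a sigmoid, we may assume for all $j$ and $p$ that $|z_j^1|\le B^K$ on $\mathcal X'$, and that $\sigma'(z^1_{p,j})\notin(0,r^{-K}]$.

In Theorems 1 and 2, we may also assume that $|z^1_{1,j}-z^1_{2,j}|\le K\sqrt{\tau_0\log r}$. This is much smaller than $r^{-K}$, because $\tau_0\le1/G$. So there are two kinds of neurons. Either $\sigma'(z^1_{p,j})$ vanishes for both $p$, or it exceeds $r^{-K}$ for both. A neuron of the first kind has equal signs at the two inputs and does not move, so it satisfies the conclusion. Call a neuron of the second kind *responsive*. In Theorem 3 every neuron is responsive, since $\sigma'>0$.

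*The projection is small on every coordinate.* We claim that $(\Pi_1)_{jj}\le1/2$ for all $j$. Let $\boldsymbol\xi=\mathbf h^1_2-\mathbf h^1_1$. The unit vector along $\mathbf h_1^1$ has entries of size at most $K/\sqrt r$. Hence the component of $\boldsymbol\xi$ orthogonal to it has entries of size at most $K\|\boldsymbol\xi\|_\infty$. This component has squared norm $r\tau_1$, so
$$(\Pi_1)_{jj}\le\frac Kr+\frac{K\|\boldsymbol\xi\|_\infty^2}{r\tau_1}.$$
In Theorems 1 and 2, this is at most $K(\log r)/r$ by (9). In Theorem 3 we have $\bar\tau_1\ge3/4$, so $\tau_1\ge\tau_*$ by Lemma 13, and the bound is at most $K/(\alpha^2r)$. In both cases the claim follows from (8).

*Every responsive neuron gets a large gradient.* Let $U_j=\sum_p\pi'_p\delta^1_{p,j}$. Condition on $\mu$, the $\mathbf o_p$, and the forward passes in Lemma 16. For a responsive neuron, $U_j$ is then Gaussian with variance
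$$\frac\mu r\big(1-(\Pi_1)_{jj}\big)\sum_p(\pi'_p)^2\sigma'(z^1_{p,j})^2\ge\frac G{B^K}.$$
A Gaussian with any mean lies within $r^{-2}$ standard deviations of zero with probability at most $r^{-2}$. So, except with probability $4/r$, we have $|U_j|\ge\sqrt G/B^K$ for all responsive neurons and all choices of signs.

*Conclusion.* In Theorem 3, the $j$th entry of (10) is $\eta^2(\langle\mathbf x_2,\mathbf x\rangle+1)U_j$. The factor in parentheses is an odd integer, because $n$ is even.

In Theorems 1 and 2, the $j$th entry of (10) at either input is $\eta^2(n+1)(U_j+E)$, where $|E|\le\tau_0\max_p|\delta^1_{p,j}|$. Apply Lemma 14 to the standard basis vectors at the stem. With (8), it gives $|\delta^1_{p,j}|\le C\|\boldsymbol\omega\|\cdot2G$. So $|E|\le2C^2\sqrt r\le|U_j|/2$.

In all cases, the update has the claimed signs, and its size is at least $\eta^2\sqrt G/B^K$ on $\mathcal X'$. In the given range of learning rates, $\eta^2\ge(1+\eta)/B^K$. By (8), the update therefore dominates the initial value of $z^1_j$, and the lemma follows. ∎

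**Derivation of the main theorems.**

*The pathwise statement and Theorem 3.* Fix the first two batches. With probability at least $0.99$, the conclusion of Lemma 17 holds and all initial matrices satisfy $\|W^{vu}\|\le3$. Here we use that an $r\times r'$ standard Gaussian matrix has norm at most $2\sqrt r+\sqrt{r'}$, except with probability $e^{-r/2}$.

If $\eta<1/(200C^2rT)$, then $|f_t|\le1/200$ by Lemma 8(a). For larger $\eta$, we check that the value $Y=(1+\eta)\sqrt G/B^K$ is allowed in Lemma 10. There is one case for each form of admissibility.

- If $\log\Lambda\le\Gamma^c$, then (3) follows from Lemma 8(b) and (8).
- If $\sigma$ is flat, then $\sigma'(Y)=0$, because $Y$ is large.
- If $\chi>4$ and $\Gamma\ge\chi^{N-1}/2$, then $\sqrt G\ge c\,2^NG^{c}$. So (3) follows from Lemma 8(c) and (8).

Lemma 10 now proves Theorem 3. In the setting of Theorems 1 and 2, it gives $|f_t(\mathbf x_1)-f_t(\mathbf x_2)|\le0.01$. Hence $\mathcal L_{\mathcal D}(f_t)\ge4$ for all $\eta>0$ and all $2\le t\le T$.

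*Theorems 1 and 2.* By Markov's inequality, with probability at least $0.98$ over the initialization, the last event has probability at least $1/2$ over the batches. This gives $\mathbb E\mathcal L_{\mathcal D}(f_t)\ge2$ for $t\ge2$. The zero predictor has loss $5.5$, which covers $t=0$ and aborted runs.

For $t=1$, put $k_{pp'}=\langle\mathbf h^N_p,\mathbf h^N_{p'}\rangle$. With probability at least $1/2$ over the first batch, $\pi_1\ge\pi_2\ge0$. In that case, Lemma 12(a) and (c) give
$$2f_1(\mathbf x_1)-f_1(\mathbf x_2)=\eta\big[\pi_1(2k_{11}-k_{12})+\pi_2(2k_{12}-k_{22})\big]\ge\eta\pi_2(2k_{11}+k_{12}-k_{22})\ge0 .$$
Then $\mathcal L_{\mathcal D}(f_1)\ge\frac12(f_1(\mathbf x_1)-1)+\frac14(10-f_1(\mathbf x_2))\ge2$. So $\mathbb E\mathcal L_{\mathcal D}(f_1)\ge1$.

It remains to bound the norms. We have $\kappa(\mathbf x_1,\mathbf x_2)\ge0$, so by (9) the kernel matrix of the two inputs has least eigenvalue at least $\tau_*/H$. The labels are therefore interpolated by a function of squared norm at most $101H/\tau_*$. This is at most $K$ in Theorem 1, and at most $KN^2\Gamma^*/\Gamma$ in Theorem 2.

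In Theorem 1, (9) also gives $\tau_N\ge c$. So the Gram matrix of $\mathbf h_1^N,\mathbf h^N_2$ has least eigenvalue at least $cr$. This gives the prediction layer in item 2, and the regret bound gives the number of steps.

*Theorem 4.* Take a $(1/r)$-net of $\mathcal X$ of size at most $(3r\sqrt n)^{nd}$. Lemma 12(b) with $\alpha=r^{-1/4}$ gives $\nu=N\Gamma r^{-1/4}$ on all pairs of net points.

To bound the Jacobians, we argue as in [1]. Split the $r$ coordinates into at most $KN^2$ blocks of size at most $c'r/N^2$. Take a $\frac12$-net of the unit sphere of each block, of size at most $5^{c'r/N^2}$. Apply Lemma 14 with $\alpha=c/N$ to all these vectors, all nodes, and all points of the input net. Each block of columns of $J^{vu}$ then has norm at most $K\sqrt{\Gamma^*}$. Hence $\|J^{vu}\|\le A:=KN\sqrt{\Gamma^*}$.

For a small constant $c'$ and the stated width, all these events hold together with probability at least $1-\delta/2$. With the same probability, $\|W^1\|\le3\sqrt r$, all $\|W^{vu}\|\le3$, and all initial weights are at most $r/2$ in absolute value. The stated width also satisfies the assumptions of Lemma 11, which gives (1). No weight exceeds $r$ during the run, so a threshold $\Lambda\ge r$ has no effect. ∎
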